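# WORST-CASE LIMITS OF DISCREPANCY GATING: ON DISTILLING AUTOREGRESSIVE TEACHERS INTO INDEPENDENT AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How far can a teacher be from a decentralized policy before its students fail? A recent analysis shows that discrepancy weighting improves the limit of Jensen–Shannon (JSD) imitation in a two-agent game. Its experiments, however, query an autoregressive teacher on the students' own earlier actions. We determine worst-case guarantees for that protocol in one-step games with $n$ agents, an exact auxiliary, population-level imitation, and sampled execution. Let $\varepsilon$ be the probability that the teacher departs from its nearest deterministic decentralized policy.

With constant observations, JSD imitation has a sharp asymptotic threshold at $\varepsilon=(1-\ln2)/\ln n$. Below it, constant weighting loses at most $4\varepsilon$ in return. Above it, one sequence of games with optimal teachers drives return to zero under every nonincreasing gate. Replacing JSD by triangular discrimination gives loss at most $4\varepsilon$ for all $n$ when $\varepsilon\le1/56$.

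With private observations, no choice of loss suffices. Among rules that see only the local law of the teacher's targets, the optimal amplification of $\varepsilon$ is $\Theta((3/2)^n)$. Imitation on the teacher's own actions achieves $n+1$.

## 1 INTRODUCTION

A discrepancy gate reduces the weight of teacher targets that a local predictor cannot reproduce. Anonymous (n.d.), called *the source paper* below, shows that such a gate can worsen a small update and still improve the limiting policy. In an $n$-agent version of its game, the long-run benefit is substantial. An exponential gate of strength $\alpha$ multiplies the tolerable frequency of unpredictable targets by $e^\alpha$ (Section 2.2).

That game has deterministic targets that ignore what the other students do. The source paper's main experiments use a stochastic autoregressive teacher, whose target for each agent depends on the actions sampled by earlier students. One student's error can then change the supervision of every later student. Does the gate's benefit extend to this protocol?

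In the worst case it does not, even with an optimal teacher and an exact auxiliary. A teacher that is slightly uncertain after an unfamiliar prefix produces targets with almost no discrepancy. Those targets nevertheless pull strongly on a JSD student, and a gate favors them. Private observations add a second difficulty: correct and incorrect targets can be made locally symmetric.

Our contributions are:

- Matching bounds for gated JSD imitation with constant observations. The threshold is $(1-\ln2)/\ln n$ with student prefixes and $\ln2/\ln n$ with teacher prefixes, and no nonincreasing gate raises either constant (Sections 3.1–3.2).
- A guarantee independent of team size, under constant observations, for a loss within a constant factor of JSD (Section 3.3).
- The optimal amplification $\Theta((3/2)^n)$ over all local rules with private observations and student prefixes (Section 4).

## 2 PREFIXES, GATES, AND TEACHER DISTANCE

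A game has a finite state $X$, $n$ agents with finite action sets, and a reward $r(X,a)\in[0,1]$. Agent $i$ observes a function $H_i$ of $X$. The teacher specifies a distribution $T_i(\cdot\mid X,a_{<i})$ after every prefix $a_{<i}$, and sampling these in order gives its joint action $A^T$. Students sample independently from $\pi_i(\cdot\mid H_i)$. We write $R$ for expected reward.

The teacher's *distance* is

$$\varepsilon(T)=\min_f\ \Pr\big[A^T\ne(f_1(H_1),\dots,f_n(H_n))\big],\tag{1}$$

where $f$ ranges over deterministic decentralized policies. It measures privileged information and randomization together, and equals $1/4$ in the source paper's game. A minimizing $f$ loses at most $\varepsilon(T)$ relative to the teacher. We ask how much more distillation loses.

### 2.1 What the students imitate

Agent $i$'s target is the random distribution $T_i=T_i(\cdot\mid X,A_{<i})$. With *student prefixes*, $A_{<i}$ is sampled from the earlier students. With *teacher prefixes*, it is sampled from the teacher. The exact auxiliary is $q_i=\mathbb E[T_i\mid H_i]$.

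A *gate* is a positive nonincreasing function $g$, and the weight of a target is $w_i=g(\mathrm{JSD}(T_i,q_i))$. The source paper uses $g(d)=\exp(-\alpha d/\ln2)$. The *distilled policy* satisfies

$$\pi_i(\cdot\mid h)\in\arg\min_p\ \mathbb E\big[w_i\,\mathrm{JSD}(T_i,p)\mid H_i=h\big],\tag{2}$$

with the weights and prefix law held fixed. These conditions determine the agents in order. For binary actions, constant observations, and a continuous gate, the solution is also the limit of continuous-time imitation (Appendix A).

### 2.2 What a gate gains in the hidden-bit game

Identify a binary distribution with its probability of action one. Differentiation gives $\partial_p\mathrm{JSD}(t,p)=-\phi(t,p)/2$, where

$$\phi(t,p)=\ln\Big(1+\frac tp\Big)-\ln\Big(1+\frac{1-t}{1-p}\Big).\tag{3}$$

This function increases in $t$, strictly decreases in $p$, and vanishes at $t=p$.

Let $Z\sim\mathrm{Bernoulli}(\varepsilon)$ be hidden from $n$ students. They are rewarded when all choose $Z$, and the teacher always recommends $Z$. If $w_{(z)}$ is the weight of target $z$, each student's probability $p$ solves

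$$\varepsilon\,w_{(1)}\ln(1+1/p)=(1-\varepsilon)\,w_{(0)}\ln\big(1+1/(1-p)\big).$$

For the exponential gate, $w_{(1)}/w_{(0)}\to e^{-\alpha}$ as $\varepsilon\to0$, so $\varepsilon\ln(1/p)\to e^\alpha\ln2$. At $\varepsilon=c/\ln n$, the return $(1-\varepsilon)(1-p)^n+\varepsilon p^n$ therefore tends to one if $c<e^\alpha\ln2$ and to zero if $c>e^\alpha\ln2$. In this game, a stronger gate always buys more tolerance.

## 3 NO DISCREPANCY GATE RAISES THE WORST-CASE THRESHOLD

We keep observations constant and now allow general teachers. Set

$$c_*=\begin{cases}1-\ln2&\text{with student prefixes},\\ \ln2&\text{with teacher prefixes}.\end{cases}$$

### 3.1 A lower bound for all gates at once

**Theorem 1 (Collapse under every gate)** *For each prefix protocol, there is a sequence of $n$-agent games with binary actions and constant observations such that:*

1. *The teacher and a deterministic decentralized policy both have return one.*
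2. *$\varepsilon(T)\le(c_*+o(1))/\ln n$.*
3. *For every gate, even one depending on $n$ and on the agent, the distilled policy has return at most $(1+o(1))/n$.*

*The third statement also holds for every solution of Equation 2 whose weights include an additional positive function of the state.*

The last sentence covers the source paper's combined quality/discrepancy weight. The teacher is also optimal after every prefix, including prefixes it would never generate.

**Proof sketch.** After any deviation from action zero, the teacher recommends action one with probability $s=1/\ln^2n$. A rare hidden bit keeps the auxiliary at or above $s$. These soft targets then have no more discrepancy than the targets on the all-zero prefix, so the gate cannot reduce their relative weight. Yet against a student probability near $1/n$, their pull in Equation 3 is about $\ln n$.

Suppose an earlier student deviates with probability $u/\ln n$. Balancing Equation 3 shows that one unit of teacher noise then produces about $1/(2e^{-u}-1)$ units of student error. At $u=\ln2$, errors sustain themselves without further noise. The noise needed to reach that point is

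$$\frac1{\ln n}\int_0^{\ln2}(2e^{-u}-1)\,du=\frac{1-\ln2}{\ln n}.$$

A checksum reward converts the subsequent errors into lost return. The full argument is in Appendix A.

### 3.2 Constant weighting attains the bound

**Theorem 2 (Linear loss below the threshold)** *Fix a prefix protocol, $0<c<c_*$, and a gate continuous at zero, such as $g\equiv1$. For all sufficiently large $n$, every game with constant observations and $\varepsilon=\varepsilon(T)\le c/\ln n$ satisfies*

$$R(T)-R(\pi)\le C\varepsilon.$$

*Here $C=4$ with student prefixes and $C=2+2/(\ln2-c)$ with teacher prefixes. The required $n$ depends only on $c$ and the gate.*

**Proof sketch.** Concavity reduces any action set to the event of deviating from $f$. The main difficulty is that the teacher can distribute its noise unevenly across hidden states and agents. We multiply the agents' optimality conditions by a weight that decays exponentially in the accumulated error, and then sum. A state-by-state inequality bounds this sum by the teacher's distance. Appendix B gives the details.

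Together, the theorems locate an abrupt transition. Worst-case loss is $O(1/\ln n)$ below the threshold and tends to one above it. Every fixed gate continuous at zero has the same threshold as constant weighting.

### 3.3 Why the loss matters

The logarithm comes from the unbounded first term of Equation 3. Triangular discrimination,

$$\Delta(T,p)=\sum_a\frac{(T(a)-p(a))^2}{T(a)+p(a)}\qquad(0/0=0),$$

has a bounded derivative. It also satisfies $\Delta/4\le\mathrm{JSD}\le(\ln2/2)\Delta$ (Topsøe, 2000).

**Proposition 3 (A guarantee independent of team size)** *Replace JSD by $\Delta$ in Equation 2, with constant weights and student prefixes. For every $n$, every game with constant observations and $\varepsilon=\varepsilon(T)\le1/56$ satisfies $R(T)-R(\pi)\le4\varepsilon$.*

Appendix C proves the proposition. In the student-prefix games of Theorem 1, this loss achieves return tending to one. Two losses that agree within a factor of $1.39$ thus lead to opposite outcomes.

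## 4 CAN ANY LOCAL RULE HANDLE PRIVATE OBSERVATIONS?

A *local rule* maps the conditional law of $T_i$ given $H_i=h$ to the policy $\pi_i(\cdot\mid h)$. The map may depend on the agent. We require only that it return the point mass $\delta_a$ when the target is almost surely $\delta_a$.

This class includes minimization of any divergence under any positive discrepancy gate. It also includes the greedy choice of the most likely target action. It excludes weights that use rewards or inspect the prefix itself.

**Theorem 4 (Optimal amplification with student prefixes)**

*(a) For every local rule, $n\ge2$, and $0<\varepsilon\le1/4$, there is a game with binary actions, observations of at most one bit, and a deterministic teacher such that $R(T)=1$, $\varepsilon(T)\le\varepsilon$, and*

$$R(T)-R(\pi)\ge\min\{(3/2)^{n-1}\varepsilon,\ 1/4\}.$$

*The teacher can obtain reward one after every proper prefix.*

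*(b) In every game, the local rule $\pi_i(a\mid h)\propto q_i(a\mid h)^2$ satisfies*

$$R(T)-R(\pi)\le3(3/2)^n\varepsilon(T).$$

*(c) With teacher prefixes instead, the rule $\pi_i=q_i$ satisfies $R(T)-R(\pi)\le(n+1)\varepsilon(T)$ in every game.*

**Proof sketch.** For (a), the teacher repeats an alarm once any earlier agent has raised it. Each agent's observation pools the alarmed cases with an equal mass of quiet cases. Its two targets are then equally likely, and we designate the rule's preferred action as the alarm. The alarmed mass grows by at least $3/2$ per agent. For (b), squaring limits new errors to half the mass that is already corrupted. Appendix D proves all three parts.

Parts (a) and (b) determine the optimal amplification within a factor of $4.5$. The rule in (b) minimizes teacher-action cross-entropy weighted by $q_i(A)$. This is the imitation term of the source paper's ADVISOR adaptation, with exponent one.

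The separation is not only asymptotic. With eight agents and small $\varepsilon$, every local rule can lose more than $17\varepsilon$ under student prefixes. Teacher prefixes guarantee at most $9\varepsilon$.

## 5 RELATED WORK

**Privileged imitation and factorized students.** Weihs et al. (2021) introduced auxiliary-based weighting for the imitation gap, and Song et al. (2025) compare privileged distillation with reinforcement learning. The source paper supplies our gate, the hidden-bit game, and the use of student prefixes with an autoregressive teacher (Wen et al., 2022). Lee et al. (2026) discuss the gap between correlated teachers and product students. Our benchmark grants that gap and measures how training amplifies it.

**On-policy supervision and compounding error.** Querying an expert on the learner's trajectories is a standard remedy for compounding error (Ross & Bagnell, 2010; Ross et al., 2011). Agarwal et al. (2024) combine it with JSD for language models, and Kirchenbauer et al. (2026) use student prefixes to train a factorized multi-token predictor. Sriraman et al. (2026) prove an exponential advantage in sample complexity for on-policy learning from a noisy expert whose clean policy is realizable. Theorem 4 gives an exponential separation in the other direction, for approximation error at infinite data.

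**Misspecification.** The closest general lower bound we know is due to Rohatgi et al. (2025). They show that next-token objectives, including online ones, incur an approximation factor at least linear in the horizon, measured in squared Hellinger distance. A nearly linear factor is attainable offline. For local rules on student prefixes, Theorem 4(a) raises the lower bound to an exponential. Its teacher is deterministic, so its squared Hellinger distance to $f$ is at most $2\varepsilon$, while its squared distance to the student is at least the return loss.

**Ingredients.** The minimizer in Equation 2 is a Jensen–Shannon centroid (Nielsen, 2020). Controlling contamination through the growth of an estimating function is a classical idea in robust estimation (Lindsay, 1994), and it motivates Proposition 3. Selection proportional to squares, with the one-step inequality used in Theorem 4(b), appears in strategyproof classification and social choice (Meir et al., 2012; Anshelevich & Postl, 2017). To our knowledge, the thresholds and the exponential minimax rate are new.

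## 6 DISCUSSION AND CONCLUSION

The long-run benefit of a discrepancy gate in the hidden-bit game does not extend to a better worst-case threshold for general teachers. Under constant observations, the targets that cause collapse have vanishing discrepancy, and changing the loss succeeds where every gate fails. Under private observations, the prefix protocol decides between linear and exponential amplification.

**Limitations.** All results concern one-step games, tabular students, and population-level imitation without an RL term. They do not explain the source paper's neural results or exclude gains on particular tasks. Theorems 1 and 2 are asymptotic and say little about small teams. They evaluate sampled actions, and greedy execution can repair the games of Theorem 1. Theorem 4 covers greedy rules that also generate their prefixes greedily, but it does not cover value-based or team-level weights.

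## REPRODUCIBILITY STATEMENT

All results are analytic. The appendices specify every construction and contain the complete proofs.

## REFERENCES

R. Agarwal, N. Vieillard, Y. Zhou, P. Stanczyk, S. Ramos Garea, M. Geist, and O. Bachem. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.

Anonymous. Discrepancy is not advice utility: On privileged multi-agent distillation. Manuscript under review, n.d.

E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research*, 58, 2017.

J. Kirchenbauer, A. Hans, B. Bartoldson, M. Goldblum, A. Panda, and T. Goldstein. Multi-token prediction via self-distillation. arXiv:2602.06019, 2026.

S. Lee, Y. Na, C. Lee, and S. Yoon. Multi-agent coordination via support-preserving distillation. arXiv:2610.10087, 2026.

J. Lin. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37, 1991.

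B. G. Lindsay. Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Annals of Statistics*, 22, 1994.

R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186, 2012.

F. Nielsen. On a generalization of the Jensen–Shannon divergence and the Jensen–Shannon centroid. *Entropy*, 22, 2020.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

Y. Song, D. Rohatgi, A. Singh, and J. A. Bagnell. To distill or decide? Understanding the algorithmic trade-off in partially observable RL. *NeurIPS*, 2025.

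V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46, 2000.

L. Weihs, U. Jain, I.-J. Liu, J. Salvador, S. Lazebnik, A. Kembhavi, and A. Schwing. Bridging the imitation gap by adaptive insubordination. *NeurIPS*, 2021.

M. Wen, J. Kuba, R. Lin, W. Zhang, Y. Wen, J. Wang, and Y. Yang. Multi-agent reinforcement learning is a sequence modeling problem. *NeurIPS*, 2022.

## A AN OPTIMAL TEACHER THAT DEFEATS EVERY GATE

**Binary optimality and the flow.** Put $K_i(p)=\mathbb E[w_i\phi(T_i,p)]$, which is minus twice the derivative of agent $i$'s loss. It is strictly decreasing. The loss therefore has a unique minimizer $p_i$, with $p_i\ge p$ whenever $K_i(p)\ge0$ and $p_i\le p$ whenever $K_i(p)\le0$.

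Continuous-time logit descent obeys $\dot p=p^2(1-p)^2K(p)/2$, where $K$ uses the current prefix law and weights. Suppose the earlier agents converge and the gate is continuous. Then $K\to K_i$ pointwise. By monotonicity, outside any neighborhood of $p_i$, $K$ eventually points toward $p_i$ and is bounded away from zero. Thus agent $i$ converges to $p_i$, and induction covers the team.

**Game and teacher.** For large $n$, set

$$s=\frac1{\ln^2n},\qquad\rho=\frac{\ln^2n}n,\qquad b=\ln\Big(1+\frac1{1-\rho}\Big),\qquad M=\ln\Big(1+\frac s\rho\Big)-b.$$

Then $b\to\ln2$ and $M\sim\ln n$. Let $k=\lceil\log_2n\rceil$. The first $n-k$ agents are *workers*, divided into $k$ classes of nearly equal size. The last $k$ agents are *checkers*. The reward is one exactly when, for every $j$, checker $j$ plays the parity of the actions in class $j$.

The state is $Z\sim\mathrm{Bernoulli}(2s)$. At each checker, the teacher plays the required parity. At worker $i$, it plays one with probability

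- $1/2$, if $Z=1$;
- $s$, if $Z=0$ and some earlier worker played one;
- $t_i$, otherwise.

The teacher obtains reward one whenever the prefix still permits it. The all-zero policy also has return one, and

$$\varepsilon(T)\le2s+\sum_it_i.$$

All worker targets will be at most $1/2$, so $p_i\le1/2$. We choose the $t_i$ to force $p_i\ge\rho$.

**The gate favors the soft target.** Suppose $t_i\le s$. The state $Z=1$ alone gives $q_i\ge s$. The convex function $t\mapsto\mathrm{JSD}(t,q_i)$ vanishes at $q_i$, so it is nonincreasing on $[0,q_i]$. Target $s$ therefore has at least the weight of target $t_i$. Both occur in state $Z=0$, so an additional state factor preserves this ordering.

Let $Y_i$ be the probability, given $Z=0$, that worker $i$'s prefix contains a one. Equation 3 gives

$$\phi(1/2,\rho)>0,\qquad\phi(s,\rho)\ge M>0,\qquad\phi(t_i,\rho)\ge\ln(1+t_i/\rho)-b.$$

Drop the positive contribution of $Z=1$ and lower the weight of target $s$ to that of target $t_i$. This shows that $K_i(\rho)\ge0$, and hence $p_i\ge\rho$, whenever

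$$(1-Y_i)\big[\ln(1+t_i/\rho)-b\big]+Y_iM\ge0.\tag{4}$$

**Student prefixes.** Define

$$y_i=1-(1-\rho)^{i-1},\qquad\zeta(y)=\max\{e^{b-My}-1,0\},\qquad t_i=\rho\,\zeta(y_i).$$

Then $t_i\le2\rho\le s$, and the bracket in Equation 4 is at least $-My_i$. If all earlier workers have $p_j\ge\rho$, then $Y_i\ge y_i$. The left side of Equation 4 is then at least $M(Y_i-y_i)\ge0$. By induction, $p_i\ge\rho$ for every worker.

If $i\ge2$ and $t_i>0$, then $y_{i-1}<b/M$. Hence $y_i-y_{i-1}=\rho(1-y_{i-1})\ge\rho(1-b/M)$. Since $\zeta$ is nonincreasing,

$$\sum_it_i\le2\rho+\frac1{1-b/M}\int_0^\infty\zeta(y)\,dy=2\rho+\frac{e^b-1-b}{M-b}=\frac{1-\ln2+o(1)}{\ln n}.$$

**Teacher prefixes.** Take $t_1=b/M$ and $t_i=0$ for $i\ge2$. Both of worker 1's targets exceed $\rho$, so $p_1\ge\rho$. For $i\ge2$ we have $Y_i=b/M$, and the left side of Equation 4 is at least $-b+Y_iM=0$. Here $\sum_it_i=(\ln2+o(1))/\ln n$.

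**Return.** In both cases, $\rho\le p_i\le1/2$ for all workers. A checker acts independently of its class. It is therefore correct with probability at most

$$\tfrac12\Big(1+\prod_{i\in\text{class}}(1-2p_i)\Big)\le\tfrac12(1+\xi),\qquad\xi=\exp\Big(-2\rho\Big\lfloor\frac{n-k}k\Big\rfloor\Big)=n^{-2\ln2+o(1)}.$$

Different checkers involve disjoint sets of agents. Thus $R(\pi)\le2^{-k}(1+\xi)^k\le(1+o(1))/n$, uniformly over gates. This proves Theorem 1. ∎

## B THE MATCHING GUARANTEE FOR JSD

**Notation.** Fix a minimizer $f$ in Equation 1, and label its actions zero. Write

$$p_i=1-\pi_i(0),\qquad\tau_i=1-T_i(0),\qquad t_i(x)=1-T_i(0\mid x,0,\dots,0).$$

Here $\tau_i$ is random, and it equals $t_i(X)$ on the all-zero prefix. Put $\varepsilon(x)=1-\prod_i(1-t_i(x))$ and $\Lambda(x)=\sum_it_i(x)$. Then

$$\mathbb E\,\varepsilon(X)=\varepsilon,\qquad t_i(x)\le\varepsilon(x),\qquad1-e^{-\Lambda(x)}\le\varepsilon(x).$$

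Let $D_i\le\sum_{j\le i}p_j$ be the probability that one of the first $i$ students deviates from $f$. Comparing both policies with $f$ gives

$$R(T)-R(\pi)\le\varepsilon+D_n.\tag{5}$$

If $\varepsilon=0$, induction gives $\pi=f$, so assume $\varepsilon>0$. Normalize $g(0)=1$. Every $o(1)$ below is uniform over games as $n\to\infty$.

**An optimality inequality.** Suppose $p_i>0$ and $\mathbb E\tau_i\le u$, with $u$ small. The derivative of the loss in $\pi_i(a)$ is $(\ln2\cdot\mathbb Ew_i-G_a)/2$, where

$$G_a=\mathbb E\big[w_i\ln(1+T_i(a)/\pi_i(a))\big].$$

The derivative for action zero diverges to $-\infty$ at the boundary, so $\pi_i(0)>0$. Moving mass to action zero cannot reduce the loss. For every $a\ne0$ with $\pi_i(a)>0$, therefore,

$$G_a\ge G_0\ge\mathbb E\big[w_i\ln(1+T_i(0))\big]\ge\ln2\cdot\mathbb E[w_i(1-\tau_i)].$$

Average over these actions with weights $\pi_i(a)/p_i$. Concavity and $w_i\le1$ bound the average by $\mathbb E\ln(1+\tau_i/p_i)$.

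JSD is at most total variation distance (Lin, 1991), so $\mathrm{JSD}(T_i,q_i)\le\tau_i+\mathbb E\tau_i$. Markov's inequality gives $\mathbb Ew_i\ge g(\sqrt u)-2\sqrt u$. Hence

$$\mathbb E\ln(1+\tau_i/p_i)\ge\beta_0(u):=\ln2\cdot\big(g(\sqrt u)-2\sqrt u-u\big),\tag{6}$$

and $\beta_0(u)\to\ln2$ as $u\to0$.

**Discarding negligible agents.** Call agent $i$ *active* if $p_i\ge\varepsilon/(n\ln n)$. The other agents contribute at most $\varepsilon/\ln n$ to $\sum_ip_i$. Set $L=\ln(1+n\ln n/\varepsilon)$, which exceeds $\ln n$. Every active agent has $\ln(1+\tau_i/p_i)\le L$. Since $\varepsilon L$ increases with $\varepsilon$,

$$\varepsilon L\le c+o(1).$$

Let $S_i$ be the sum of $p_j$ over active $j\le i$.

**Teacher prefixes.** Here $\mathbb E\tau_i=\Pr[A_i^T\ne0]\le\varepsilon$. Suppose $S_n>0$. Along one teacher trajectory, define

$$J=\sum_{i\text{ active}}\frac{p_i}{S_n}\ln(1+\tau_i/p_i).$$

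Equation 6 gives $\mathbb EJ\ge\ln2-o(1)$. We always have $J\le L$. On the all-zero trajectory, also $J\le\Lambda(X)/S_n$.

Given $X=x$, that trajectory has probability at most $e^{-\Lambda(x)}$, and $\Lambda e^{-\Lambda}\le1-e^{-\Lambda}$. All other trajectories have total probability $\varepsilon$. Thus

$$\ln2-o(1)\le\varepsilon L+\varepsilon/S_n.$$

For large $n$, this gives $S_n\le2\varepsilon/(\ln2-c)$. Equation 5 completes this case.

**Student prefixes: a condition at each error level.** Suppose, for a contradiction, that $S_n\ge5\varepsilon/2$. Consider an active agent with $S_{i-1}<5\varepsilon/2$. For large $n$,

$$D_{i-1}\le S_{i-1}+\varepsilon/\ln n\le3\varepsilon,\qquad\mathbb E\tau_i\le D_{i-1}+\varepsilon\le4\varepsilon.$$

Nonzero prefixes contribute at most $D_{i-1}L$ to the left side of Equation 6. Therefore

$$\mathbb E\ln(1+t_i(X)/p_i)\ge\beta-LS_{i-1},\qquad\beta:=\beta_0(4c/\ln n)-\varepsilon L/\ln n,$$

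where $\beta\le\ln2$ and $\beta\to\ln2$.

Set $U=\min\{\beta,5\varepsilon L/2\}$. For $v\in(0,U]$, choose the active $i$ with $LS_{i-1}<v\le LS_i$, and put $z(v,x)=t_i(x)/p_i$. Agent $i$ occupies an interval of length at most $Lp_i$. Hence

$$\mathbb E\ln(1+z(v,X))\ge\beta-v,\qquad\int_0^Uz(v,x)\,dv\le L\Lambda(x),\qquad\ln(1+z)\le L.\tag{7}$$

**Summing the conditions.** Let $m(v)=e^{\beta-v}$. On $[0,U]$ we have $1\le m\le2$ and $\int_0^Um\,dv\le e^\beta-1\le1$. Define

$$I(x)=\int_0^U\big[m\ln(1+z(v,x))-(m\ln m-m+1)\big]\,dv.$$

The first part of Equation 7 gives

$$\mathbb EI(X)\ge\Psi(U),\qquad\Psi(u):=\int_0^u(e^{\beta-v}-1)\,dv.$$

Next, $\max_{z\ge0}[m\ln(1+z)-z]=m\ln m-m+1\ge0$. This gives both $I\le L\Lambda$ and $I\le\int m\ln(1+z)\,dv$. Apply Jensen's inequality to the subprobability measure $m\,dv$, placing its missing mass at $z=0$. With Equation 7, we obtain

$$I\le\min\{L\Lambda,\ \ln(1+2L\Lambda),\ L\}.$$

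For large $L$, these three bounds imply

$$I\le(1+L^{-1/2})\,L\,\frac\Lambda{1+\Lambda}.$$

Use the first when $\Lambda\le L^{-1/2}$ and the third when $\Lambda\ge L$. Between these values, use $\ln(1+2L^2)\le L/(1+\sqrt L)$. Since $\Lambda(x)/(1+\Lambda(x))\le1-e^{-\Lambda(x)}\le\varepsilon(x)$, taking expectations yields

$$\Psi(U)\le(1+o(1))\,\varepsilon L.\tag{8}$$

**The contradiction.** The function $\Psi$ is concave, with $\Psi(0)=0$ and $\Psi(\beta)=e^\beta-1-\beta\to1-\ln2$. If $U=\beta$, Equation 8 contradicts $c<1-\ln2$. Otherwise,

$$\Psi(U)\ge\frac U\beta\Psi(\beta)=\Big(\frac52\cdot\frac{1-\ln2}{\ln2}-o(1)\Big)\varepsilon L>1.1\,\varepsilon L$$

for large $n$, which again contradicts Equation 8. Hence $S_n<5\varepsilon/2$ and $D_n\le3\varepsilon$. Equation 5 proves Theorem 2. ∎

## C TRIANGULAR DISCRIMINATION REMOVES THE DEPENDENCE ON TEAM SIZE

**Optimality.** Keep the notation of Appendix B. We have

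$$\Delta(T,p)=2-4\sum_a\frac{T(a)p(a)}{T(a)+p(a)}.$$

At a minimizer, $G_a\ge G_0$ whenever $\pi_i(a)>0$, where now

$$G_a=\mathbb E\Big[\Big(\frac{T_i(a)}{T_i(a)+\pi_i(a)}\Big)^2\Big].$$

Also $G_0\ge\mathbb E[T_i(0)^2]/4\ge(1-2\mathbb E\tau_i)/4$. The function $(z/(1+z))^2$ is at most the concave function $\min\{z,4\}/4$. If $p_i>0$, averaging over nonzero actions as before gives

$$\mathbb E\min\{\tau_i/p_i,4\}\ge1-2\mathbb E\tau_i.\tag{9}$$

**Induction.** Call $x$ *good* if $\varepsilon(x)\le1/2$. The other states have probability at most $2\varepsilon$. On good states, $\Lambda(x)\le-\ln(1-\varepsilon(x))\le\frac32\varepsilon(x)$. The numbers $\bar t_i=\mathbb E[t_i(X)\mathbf 1\{X\text{ good}\}]$ therefore sum to at most $3\varepsilon/2$.

Suppose $p_j\le2\bar t_j$ for all $j<i$. Then $D_{i-1}\le3\varepsilon$ and $\mathbb E\tau_i\le4\varepsilon$. If $p_i>0$, Equation 9 implies

$$\bar t_i/p_i+4(3\varepsilon+2\varepsilon)\ge1-8\varepsilon.$$

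Thus $\bar t_i/p_i\ge1-28\varepsilon\ge1/2$, which continues the induction. We obtain $D_n\le3\varepsilon$, and Equation 5 proves Proposition 3. ∎

## D EXPONENTIAL AMPLIFICATION WITH PRIVATE OBSERVATIONS

**Construction for (a).** Give agent $i$'s rule the law that puts probability $1/2$ on each of its two point-mass targets. Call "one" an action to which the rule assigns probability $p_i\ge1/2$. The input law is unchanged by this naming.

Let $X$ be uniform on $[0,1]$, and put $Z=\mathbf 1\{X\le\varepsilon\}$. Only finitely many thresholds will be used, so merging intervals makes the state finite. Write $B_i=\max\{Z,a_1,\dots,a_{i-1}\}$ for the alarm before agent $i$. Starting from $m_1=\varepsilon$, define agents $i<n$ as follows.

- If $m_i<1/4$, the agent is a *relay*. It observes $H_i=\mathbf 1\{X\le2m_i\}$, and the teacher plays $B_i$. Set $m_{i+1}=(1+p_i)m_i$.
- Otherwise the agent is *idle*. Its observation is constant, and the teacher plays zero. Set $m_{i+1}=m_i$.

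Agent $n$ has a constant observation, and the teacher plays $B_n$. The reward is $\mathbf 1\{a_n=B_n\}$. The teacher thus obtains reward one after every proper prefix. Its own trajectory is all zero when $Z=0$, so $\varepsilon(T)\le\varepsilon$.

**Growth of the alarm.** We claim that under student sampling, $\Pr[B_i=1]=m_i$ and $B_i=1$ implies $X\le2m_i$. Both hold for $i=1$.

At a relay, the claim makes the two targets equally likely given $H_i=1$. The student therefore plays one with probability $p_i$ on that observation, independently of $B_i$. Given $H_i=0$, its target is always zero, so it plays zero. The new alarms have mass $p_im_i$ and lie in $\{X\le2m_i\}$. An idle agent plays zero and changes nothing. This proves the claim.

The recursion gives

$$\min\{(3/2)^{n-1}\varepsilon,1/4\}\le m_n\le1/2.$$

Agent $n$ acts independently of $B_n$, so it errs with probability at least $\min\{m_n,1-m_n\}=m_n$. This proves (a).

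**The squares rule, (b).** Fix a minimizing $f$, and label $f_i(h)$ as action zero at each observation. The definitions of $t_i$ and $D_i$ from Appendix B still apply, as do Equation 5 and the bound $\mathbb Et_i(X)\le\varepsilon=\varepsilon(T)$.

Draw an extra action $A'\sim T_i$ after the student prefix. Let $F$ be the event that the prefix and $A'$ are all zero, and put $y=y(h)=1-\Pr[F\mid H_i=h]$. Then

$$q_i(0\mid h)\ge1-y,\qquad\mathbb E\,y(H_i)\le D_{i-1}+\varepsilon.$$

Because $\sum_{a\ne0}q_i(a\mid h)^2\le(1-q_i(0\mid h))^2$, the student deviates at $h$ with probability at most $y^2/(y^2+(1-y)^2)$. Its action is independent of $F$ given $h$. The conditional probability of a deviation among the first $i$ students is therefore at most

$$y+\frac{(1-y)y^2}{y^2+(1-y)^2}\le\frac32y.$$

Hence $D_i\le\frac32(D_{i-1}+\varepsilon)$ with $D_0=0$, so $D_n\le3((3/2)^n-1)\varepsilon$. Equation 5 proves (b).

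**Teacher prefixes, (c).** Now $q_i(\cdot\mid H_i)$ is the conditional law of $A_i^T$. Each student deviates from $f_i$ with probability $\Pr[A_i^T\ne f_i(H_i)]\le\varepsilon$. Thus $D_n\le n\varepsilon$, and Equation 5 proves (c). ∎
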